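# Convexity and Hardness in Fire Sale Games

Claude

*Autonomous unpublished manuscript*

## Abstract

When leveraged agents hold overlapping portfolios, forced sales by one of them can force sales by the others. In the fire sale games of Bertschinger et al., with proportional sales and convex price impact, this feedback has a maximal equilibrium. We ask whether this equilibrium can be predicted. The answer depends on how the implementation shortfall $\alpha$ compares with the leverage cap $\lambda$.

If $0<\alpha\le 1-1/\lambda$, the maximal equilibrium of a game with $n$ agents is obtained by solving at most $2n+1$ convex programs exactly. In contrast, for all fixed rational $\lambda\ge2$ and $\alpha\in(1-1/\lambda,1]$, it is strongly NP-hard to tell whether all agents can keep 99% of their portfolios in equilibrium, or whether total liquidation is the only equilibrium. This holds for convex price functions that are rational of degree at most four. In the same range, best-response dynamics can stay near the initial state for doubly exponentially many rounds before the market collapses. For $\alpha=1$ and $\lambda\ge2$, the minimal equilibrium and the optimal social welfare are also NP-hard to approximate.

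## 1 Introduction

In late September 2022, the prices of long-dated British government bonds fell sharply within a few days. Leveraged funds serving pension schemes had to sell these bonds, which lowered prices further and prompted more sales. On September 28, the Bank of England began buying. A regulator in this position would like to know whether the selling can stop by itself after a small correction, or whether a collapse is unavoidable.

We study this question in the *fire sale games* of Bertschinger et al. (2023). Each agent chooses which fraction of her portfolio to keep, subject to a cap $\lambda$ on her leverage. A parameter $\alpha$ specifies how much of the price decline she bears on the assets she sells. With convex price impact, these games are structurally very well behaved. Best responses are monotonic, there is a maximal equilibrium, and best-response dynamics converge to it from the state without sales. The regulator's question is thus a question about a single, well-defined profile. We investigate how difficult it is to locate that profile.

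### 1.1 Related Work

The market model is due to Cont and Schaanning (2017). Bertschinger et al. (2023) turned it into a game and proved the structural results just mentioned. For $\alpha=1$ and linear prices, they showed that best responses reach an approximate equilibrium in pseudo-polynomial time. They noted that such a profile may be far from every exact equilibrium. They also suggested that a regulator could estimate the maximal equilibrium, but did not study the complexity of this task.

Related games of strategic deleveraging appear in Braouezec and Wagalath (2019) and Braouezec and Kiani (2023). For debt networks in the model of Eisenberg and Noe (2001), Besting, Hoefer and Huth (2026) compute both extremal clearing states in polynomial time, even for monotone piecewise-linear payment functions. We are not aware of an earlier hardness result for extremal equilibria of fire sale games.

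The closest hardness result is by Etessami, Papadimitriou, Rubinstein and Yannakakis (2020). They show that extremal fixed points of monotone maps, and extremal equilibria of supermodular games, are NP-hard to compute when the map is given by a Boolean circuit. Their map sweeps through all truth assignments and stops at a satisfying one. We borrow this sweep. However, a fire sale game has no circuit in its description, its agents react only to sums of simple increasing price functions, and all influence between agents is mutual.

Our proofs use several other known ideas. Encoding satisfiability in one variable goes back to Plaisted (1984) and, with Chebyshev polynomials, to Perrucci and Sabia (2007). Hiding complicated behavior in a sign-restricted system behind a dominant simple term is in the spirit of Smale (1976). Our comparison arguments are finite-dimensional versions of the sliding method (Berestycki and Nirenberg, 1991). Our algorithm makes progress in the manner of the fictitious default algorithm of Eisenberg and Noe.

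### 1.2 Our Contribution

We consider proportional sales and convex price impact throughout. We identify a threshold at $\alpha=1-1/\lambda$, where the leverage constraint changes curvature.

For $0<\alpha\le1-1/\lambda$, at most $2n+1$ convex programs determine the maximal equilibrium (Section 3). The programs must be solved exactly, so we do not claim polynomial time on a Turing machine. For rational price functions, it follows that locating the maximal equilibrium is not NP-hard under many-one reductions unless $\mathrm{coNP}\subseteq\exists\mathbb R$.

Our main result concerns the other side (Section 4). For all fixed rational $\lambda\ge2$ and $\alpha\in(1-1/\lambda,1]$, it is strongly NP-hard to distinguish an arbitrarily mild correction from an unavoidable total collapse. Prices are explicit rational functions of degree at most four. Deciding uniqueness of the equilibrium is coNP-hard as a consequence. For $\alpha=1$, it is NP-hard to approximate the optimal social welfare within any factor.

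The reduction builds a market in which all agents but one keep almost the same fraction of their portfolios. Their small deviations from the average evaluate an arithmetic circuit, whose input is the average itself. The output decides whether selling continues.

In Section 5, we use the same construction to show that the minimal equilibrium is hard to approximate for $\alpha=1$ and $\lambda\ge2$. We also show, throughout the hard range and without complexity assumptions, that a collapse can be preceded by doubly exponentially many quiet rounds.

## 2 Preliminaries

### 2.1 The Model

Agent $i$ has illiquid assets $a_i^I>0$ and liabilities $l_i\ge0$. She holds a share $x_{ij}\ge0$ of each liquid asset $j$, where $\sum_i x_{ij}=1$. Two agents are *neighbors* if they hold a common asset. The strategy $y_i\in[0,1]$ is the fraction of her portfolio that agent $i$ keeps. Profiles are compared coordinate-wise.

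The unsold amount of asset $j$ is $x_j(y)=\sum_i x_{ij}y_i$, and its price is $p_j(x_j(y))$. Each $p_j$ is continuous, strictly increasing and convex on $[0,1]$, with $p_j(0)=0$. Write
$$V_i(y)=\sum_j x_{ij}\,p_j(x_j(y)),\qquad V_i^0=V_i(\mathbf 1).$$
A share $\alpha\in(0,1]$ of each sale is executed at the final price, and the rest at the initial price. The equity of agent $i$ is therefore
$$e_i(y)=a_i^I-l_i+y_iV_i(y)+(1-y_i)\big(\alpha V_i(y)+(1-\alpha)V_i^0\big).$$
For a cap $\lambda>1$, her *leverage constraint* is $a_i^I+y_iV_i(y)\le\lambda e_i(y)$. It implies positive equity. Her utility is $e_i(y)$ if the constraint holds or $y_i=0$, and $-\infty$ otherwise. An equilibrium is a pure Nash equilibrium, and social welfare is the sum of the utilities.

In complexity statements, all numbers are rational, and prices are rational functions given by their coefficients.

### 2.2 Basic Properties

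We first rewrite the leverage constraint as a lower bound on $V_i$. Let
$$\kappa=1-\lambda(1-\alpha),\qquad D(t)=\lambda-1+\kappa(1-t),\qquad c_i=\lambda l_i-(\lambda-1)a_i^I .$$
The affine function $D$ is positive on $[0,1]$, since $D(0)=\lambda\alpha$ and $D(1)=\lambda-1$. Define
$$h_i(t)=\frac{c_i-(1-\kappa)(1-t)V_i^0}{D(t)}. \tag{1}$$
With $C_i=(\lambda-1)(1-\kappa)V_i^0+\kappa c_i$, differentiation gives
$$h_i'=C_i/D^2,\qquad h_i''=2\kappa C_i/D^3. \tag{2}$$
Note that $\kappa>0$ exactly when $\alpha>1-1/\lambda$. This is the origin of the threshold.

The *slack* of agent $i$ and her *gain* over full liquidation are
$$s_i(y)=V_i(y)-h_i(y_i),\qquad g_i(y)=e_i(y)-e_i(0,y_{-i}).$$

**Proposition 1.** *The leverage constraint of agent $i$ holds if and only if $s_i(y)\ge0$. For $k\ne i$, both $s_i$ and $g_i$ are non-decreasing in $y_k$, and $s_i$ is strictly increasing in $y_k$ if $k$ is a neighbor of $i$. Moreover, $g_i$ is convex in $y_i$.*

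*Proof.* Expanding gives $\lambda e_i(y)-a_i^I-y_iV_i(y)=D(y_i)s_i(y)$. The monotonicity of $s_i$ follows from that of the prices. Further,
$$g_i(y)=\alpha\big(V_i(y)-V_i(0,y_{-i})\big)-(1-\alpha)y_i\big(V_i^0-V_i(y)\big). \tag{3}$$
The first bracket is non-decreasing in $y_k$ because prices are convex, and the second is non-increasing. Finally, up to terms affine in $y_i$, the equity equals $(\alpha+(1-\alpha)y_i)V_i(y)$. This is a product of non-negative, non-decreasing convex functions of $y_i$, so it is convex. ∎

Call $y_i$ *acceptable* against $y_{-i}$ if $y_i=0$, or if both $s_i(y)\ge0$ and $g_i(y)\ge0$. A profile is *sustainable* if all its strategies are acceptable. Let $\Phi_i(y)$ be the largest best response to $y_{-i}$. The next lemma recasts the existence and convergence results of Bertschinger et al. in the form we need.

**Lemma 1.** *Every equilibrium is sustainable. The strategy $\Phi_i(y)$ is the largest one acceptable against $y_{-i}$, and $\Phi$ is monotonic. If $\Phi(z)\le z$, then the iterates $\Phi^t(z)$ decrease to an equilibrium that dominates every sustainable profile below $z$.*

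*Proof.* An unacceptable strategy is strictly worse than $0$, so equilibria are sustainable. Acceptability is a closed condition, so there is a largest acceptable strategy. It is at least as good as every smaller strategy, because its gain is non-negative and $g_i$ is convex in $y_i$ and zero at $y_i=0$. Hence it equals $\Phi_i(y)$. Monotonicity follows from Proposition 1.

If $\Phi(z)\le z$, the iterates decrease to a limit $y$, which is sustainable by closedness. Thus $y\le\Phi(y)\le\lim_t\Phi^{t+1}(z)=y$. A sustainable $y'\le z$ satisfies $y'\le\Phi(y')$, so by induction it lies below all iterates. ∎

Taking $z=\mathbf 1$ yields the *maximal equilibrium* $y^*$. It is also the greatest sustainable profile.

## 3 Below the Threshold: Convex Programs

When $\kappa\le0$, the profiles at which an agent *violates* her constraint form a convex set. We use this to descend toward $y^*$ in large steps without passing it.

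**Theorem 1.** *Consider a game with $n$ agents, convex price impact and $0<\alpha\le1-1/\lambda$. The maximal equilibrium can be computed by solving at most $2n+1$ convex programs exactly, together with polynomially many evaluations of the functions $s_i,g_i$ and elementary operations on real numbers.*

*Proof.* If $C_i<0$, then $\kappa<0$ and $c_i>(\lambda-1)V_i^0$. By (2), $h_i(t)\ge h_i(1)>V_i^0$ for all $t$, so $y_i^*=0$. Initialize $z_i=0$ for these agents and $z_i=1$ for the others. For the others, $h_i$ is concave by (2), so $s_i$ is convex on $[0,1]^n$.

Repeatedly apply the first applicable rule below, and stop if neither applies.

1. If some agent has $z_i>0$ and $g_i(z)<0$, set $z_i=0$.
2. If some agent has $z_i>0$ and $s_i(z)<0$, consider the neighbor graph on $\{i: z_i>0,\ s_i(z)\le0\}$. Let $U$ be the union of its components that contain an agent with negative slack. Replace $z$ by an optimal solution of the convex program
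$$\min\Big\{\sum_i v_i \;:\; \mathbf 0\le v\le z,\quad v_i=z_i\ (i\notin U),\quad s_i(v)\le0\ (i\in U)\Big\}. \tag{4}$$

The feasible set of (4) is compact and contains $z$.

*Correctness.* We show that $z\ge y^*$ is invariant. In Rule 1, every $t\in(0,z_i]$ satisfies
$$g_i(t,y^*_{-i})\le g_i(t,z_{-i})\le (t/z_i)\,g_i(z)<0.$$
Hence $y_i^*=0$.

In Rule 2, let $v$ be any feasible solution, and suppose that $y^*\not\le v$. Choose the least $t\in(0,1]$ with $y^*\le\bar z:=v+t(z-v)$. By minimality, the set $T=\{i\in U:y_i^*=\bar z_i\}$ is non-empty. For $i\in T$ we have $y_i^*\ge tz_i>0$, and so
$$0\le s_i(y^*)\le s_i(\bar z)\le(1-t)s_i(v)+t\,s_i(z)\le0.$$
Thus $s_i(z)=0$ and $s_i(y^*)=s_i(\bar z)$. The second equality forces $y_k^*=\bar z_k$ for every neighbor $k$ of $i$. So $T$ is a union of components of $U$ and contains no agent with negative slack at $z$. This contradicts the choice of $U$.

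When the procedure stops, $z$ is sustainable. Together with $z\ge y^*$, this gives $z=y^*$.

*Number of steps.* Rule 1 is applied at most $n$ times. Neither rule adds an agent to the set $A=\{i:z_i>0,\ s_i(z)>0\}$.

At an optimum $v$ of (4), every $i\in U$ has $v_i=0$ or $s_i(v)=0$, since otherwise we could lower $v_i$ and remain feasible. An agent outside $U\cup A$ with $z_i>0$ has zero slack and no neighbor in $U$, so her slack stays zero. Hence, if Rule 2 is applied twice in a row, some agent left $A$ in the first application. This happens at most $n$ times. Every other application of Rule 2 is the first step or follows Rule 1. In total there are at most $2n+1$ applications. ∎

A run of the procedure is a short certificate over the reals for the value of $y^*$. Recall that $\exists\mathbb R$ is the class of problems that reduce in polynomial time to the existential theory of the reals.

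**Corollary 1.** *For $0<\alpha\le1-1/\lambda$ and convex rational price functions, deciding whether $y^*$ satisfies a given Boolean combination of linear inequalities is in $\exists\mathbb R$, and so is the complementary problem. In particular, the problem is not NP-hard under many-one reductions unless $\mathrm{coNP}\subseteq\exists\mathbb R$.*

*Proof.* Existentially quantify a sequence of at most $3n+1$ steps from the initial $z$ to a sustainable profile. For a step of Rule 2, guess $U$ and require only two things. First, the new profile is feasible for (4). Second, every $i\in U$ has $z_i>0$ and $s_i(z)\le0$, and has either negative slack or a neighbor in $U$ of smaller guessed rank.

These conditions form a formula of polynomial size, and the actual run satisfies them. They suffice for the invariance argument, so the last profile must be $y^*$. Append the given condition or its negation. ∎

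The inclusion $\mathrm{coNP}\subseteq\exists\mathbb R$ is not known. Exact semidefinite feasibility has two-sided certificates of the same kind (Ramana, 1997).

## 4 Above the Threshold: Hardness

We now turn to $\kappa>0$. Call the games produced by a construction *simple* if their prices are convex rational functions of degree at most four, every asset has at most five holders, and all numerators and denominators of the numerical data are polynomially bounded in the number of agents.

**Theorem 2.** *Fix rationals $\lambda\ge2$, $\alpha\in(1-1/\lambda,1]$ and $\delta\in(0,1)$. For simple games in which $\mathbf 0$ is an equilibrium, it is NP-hard to distinguish between the following cases.*

1. *There is an equilibrium in which every agent keeps at least $1-\delta$ of her portfolio.*
2. *The only equilibrium is $\mathbf 0$.*

The main obstacle is that no agent can observe another without influencing her. Indeed, the vector of slacks is always the gradient of
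$$\sum_j\int_0^{x_j(y)}p_j(t)\,dt-\sum_i\int_0^{y_i}h_i(t)\,dt,$$
a function resembling the potential of Rosenthal (1973). We therefore design this potential directly. We pass from a formula to a univariate polynomial, from the polynomial to a potential, and from the potential to a game.

We may assume $\delta\le1/8$. Let
$$J=[-1,2],\qquad I=[1-3\delta/4,\ 1-\delta/4].$$

### 4.1 From Formulas to Polynomials

A *circuit* has inputs $\mu$, $1$ and $1/2$, and binary gates $+,-,\times$. We reduce from 3-SAT and assume that the formula has at least one falsifying assignment.

**Lemma 2.** *Given such a formula, one can construct in polynomial time a circuit for a polynomial $f$ with $1\le f\le5$ on $J$ and the following properties. If the formula is unsatisfiable, then $f'\le-1/2$ on $J$. If it is satisfiable, then $f'(\mu)\ge1/2$ for some $\mu\in I$.*

*Proof.* Suppose there are $\nu$ variables and $k$ clauses. Let $L=\nu+k+L_0$ for a sufficiently large constant $L_0=L_0(\delta)$. Define $t_0=\mu$ and $t_{r+1}=t_r^2-2$. If $\mu=2\cos\varphi$, then $t_r=2\cos(2^r\varphi)$. On $J$ we thus have $|t_r|\le2$ and, by induction, $|t_r'|\le4^r$.

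Give variable $r$ the value $\xi_r=(2+t_{Lr})/4\in[0,1]$, and give its negation the value $1-\xi_r$. Set
$$S=\prod_{\text{clauses }C}\Big(1-\prod_{\ell\in C}\big(1-\operatorname{value}(\ell)\big)\Big),\qquad f=3-\mu+S^{L^3}.$$
On $J$ we have $0\le S\le1$, hence $1\le f\le5$, and $|S'|\le3L\cdot4^{L^2}$.

If rounding the $\xi_r$ gives a falsifying assignment, then all literals of some clause have value at most $1/2$, and $S\le7/8$. For an unsatisfiable formula this holds everywhere, so
$$|f'+1|\le3L^4\,4^{L^2}(7/8)^{L^3-1}\le1/2.$$

Now let the formula be satisfiable. For $b\in\{0,1\}^\nu$ and an integer $j$, consider $\mu=2\cos\varphi$ with
$$\varphi=2\pi\Big(j2^{-L}+\sum_{r=1}^\nu b_r2^{-Lr-1}\Big).$$
Modulo $1$, the number $2^{Lr}\varphi/(2\pi)$ lies in $b_r/2+[0,2^{-L}]$. Hence $|\xi_r-(1-b_r)|\le10\cdot4^{-L}$. For any fixed $b$, varying $j$ gives points $\mu$ in every subinterval of $I$ of length $4\pi2^{-L}$.

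Choose $\mu_1$ in the first third of $I$ encoding a falsifying assignment, and $\mu_2$ in the last third encoding a satisfying one. Then
$$S(\mu_1)^{L^3}\le\tfrac14,\qquad S(\mu_2)^{L^3}\ge1-10L^44^{-L}\ge\tfrac34.$$
Since $0<\mu_2-\mu_1\le1/16$, the mean value theorem gives a point of $I$ with $f'\ge7$. ∎

### 4.2 From Polynomials to Potentials

Let $\mathcal T$ be the set of tuples of one to five indices from $\{1,\dots,n\}$, with repetitions allowed. For $\tau\in\mathcal T$, let $x_{i\tau}$ be the fraction of its entries equal to $i$, and let $x_\tau(y)=\sum_ix_{i\tau}y_i$. Each tuple will become an asset. Let $P(t)=t^2+t^3/12$.

**Definition 1.** A polynomial $F$ on $\mathbb R^n$ is *admissible* if it satisfies the following two conditions.

- **(A1)** Up to an additive constant, it is given as
$$F(y)=\sum_{\tau\in\mathcal T}P_\tau(x_\tau(y))-5\sum_iP(y_i),$$
where each $P_\tau$ has degree at most five and satisfies $P_\tau''\ge n^{1-|\tau|}/2$ and $P_\tau'''\ge0$ on $[-2,3]$.
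- **(A2)** On $[0,1]^n$, we have $|\partial_iF|\le12$ and $\partial_i^2F<0$ for all $i$.

All tuples contribute non-negatively to the mixed partial derivatives. The tuple $(i,k)$ alone gives
$$\partial_i\partial_kF\ge\frac1{8n}\quad\text{on }[-2,3]^n,\text{ for }i\ne k. \tag{5}$$

The next lemma is the core of the reduction.

**Lemma 3.** *Let a circuit compute a polynomial $f$ with $1\le f\le5$ on $J$. Let $n$ be one more than twice its number of nodes. One can construct in polynomial time an admissible $F$ for which there is a continuous curve $\gamma:J\to\mathbb R^n$ with*
$$\|\gamma(\mu)-\mu\mathbf 1\|_\infty\le\delta/4,\qquad\nabla F(\gamma(\mu))=\rho(\mu)\mathbf 1,$$
*where $\rho(\mu)f'(\mu)>0$ whenever $|f'(\mu)|\ge1/2$. The coefficients of the $P_\tau$ have polynomially bounded magnitude and a polynomially bounded common denominator.*

*Proof.* Write $y=\mu\mathbf 1+w$, where $\mu$ is the average of the coordinates and $\sum_iw_i=0$. Let $\|\cdot\|$ be the Euclidean norm, and let $B=\{w:\sum_iw_i=0,\ \|w\|\le1\}$.

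We use a parameter $\varepsilon\le1/8$. The notation $a\lesssim b$ means $a\le Q(n)\,b$ for a polynomial $Q$ independent of $\varepsilon$ and of the circuit. Each of the finitely many smallness requirements below asks that $\varepsilon$ be at most an inverse polynomial in $n$. We can therefore take $1/\varepsilon$ to be a polynomially bounded integer.

*Step 1: A potential that is flat along the diagonal.* Let
$$F_0(y)=\sum_{\tau\in\mathcal T}n^{1-|\tau|}P(x_\tau(y))-5\sum_iP(y_i).$$
We have $P(\mu+t)=P(\mu)+P'(\mu)t+(1+\mu/4)t^2+t^3/12$. For a uniformly random tuple of length $r$, the number $x_\tau(y)-\mu$ is an average of $r$ independent copies of a centered random variable. Averaging divides the second moment by $r$ and the third by $r^2$. Therefore
$$F_0=-\sum_i\omega_iw_i^2,\qquad \omega_i=A_1(1+\mu/4)+A_2w_i/12,$$
where $A_1=\sum_{r=1}^5(1-1/r)>2.7$ and $0<A_2=\sum_{r=1}^5(1-1/r^2)<3.6$. On $J\times B$, it follows that $\omega_i\ge1$, and that the Hessian of this expression in $w$ is diagonal with entries at most $-2$.

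*Step 2: Embedding the circuit.* Process the nodes in topological order. Assign each node two new coordinates among $w_1,\dots,w_{n-1}$, to serve as numerator and denominator of its value. Each such coordinate $k$ receives a polynomial $R_k(\mu,w)$ as follows.

- An input with label $\sigma\in\{\mu,1,1/2\}$ receives the pair $(\sigma,1)$.
- Suppose the predecessors of a gate have coordinates $(w_a,w_b)$ and $(w_c,w_d)$. A product gate receives $(w_aw_c,\ w_bw_d)$. A sum or difference gate receives $(w_aw_d\pm w_cw_b,\ w_bw_d)$.

Set $R_n=-\sum_{k<n}R_k$, and define the *errors* $u_k=w_k-\varepsilon R_k(\mu,w)$.

The system $u=0$ is triangular, so it has a unique solution $\hat w(\mu)$. Its coordinates sum to zero. By induction, $|\hat w_k|\le2\varepsilon$ on $J$ for $k<n$, every denominator is a constant in $(0,\varepsilon]$, and the ratio at every node is the value of that node. Let $o$ be the index of the numerator of the output, and let $\eta\in(0,\varepsilon]$ be the value of its denominator. Then
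$$\hat w_o(\mu)=\eta f(\mu),\qquad\|\hat w(\mu)\|\lesssim\varepsilon,\qquad\|\hat w'(\mu)\|\lesssim\varepsilon. \tag{6}$$
The last bound follows by differentiating $\hat w=\varepsilon R(\mu,\hat w)$, since $\varepsilon\,\partial_wR$ has operator norm at most $1/2$ on $J\times B$ for small $\varepsilon$. The number $\eta$ may be doubly exponentially small, but we never need to compute it.

Our potential is
$$F=-\sum_{k=1}^n\omega_ku_k^2+\varepsilon w_o^2. \tag{7}$$

*Step 3: Admissibility.* We have $F=F_0+\varepsilon G$, where
$$G=\sum_k\omega_k(2w_kR_k-\varepsilon R_k^2)+w_o^2.$$
As a polynomial in $y$, $G$ has degree at most five and coefficients of magnitude $\lesssim1$. Apply the polarization identity
$$y_{i_1}\cdots y_{i_r}=\frac1{r!}\sum_{\emptyset\ne K\subseteq\{1,\dots,r\}}(-1)^{r-|K|}\Big(\sum_{k\in K}y_{i_k}\Big)^r$$
to each non-constant monomial. This writes $G$, up to a constant, as $\sum_\tau G_\tau(x_\tau(y))$, where the $G_\tau$ have degree at most five and coefficients of magnitude $\lesssim1$.

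Set $P_\tau=n^{1-|\tau|}P+\varepsilon G_\tau$. Since $P''\ge1$ and $P'''=1/2$ on $[-2,3]$, condition (A1) holds for small $\varepsilon$. A constant multiple of $n^5\varepsilon^{-2}$ is a common denominator of all coefficients.

For (A2), the first two moments of the binomial distribution give, for $n\ge3$,
$$\sum_\tau n^{1-|\tau|}x_{i\tau}=5,\qquad\sum_\tau n^{1-|\tau|}x_{i\tau}^2=\sum_{r=1}^5\Big(\frac1n+\frac{1-1/n}{r}\Big)\le3.2.$$
On $[0,1]$ we have $0\le P'\le2.25$ and $2\le P''\le2.5$. Thus $|\partial_iF_0|\le11.25$ and $\partial_i^2F_0\le-2$ on $[0,1]^n$. Condition (A2) follows for small $\varepsilon$.

*Step 4: The curve.* For small $\varepsilon$ and each $\mu\in J$, the function $w\mapsto F(\mu\mathbf 1+w)$ is strictly concave on $B$. Its maximizer $w(\mu)$ is unique, and hence continuous in $\mu$. Define
$$\gamma(\mu)=\mu\mathbf 1+w(\mu),\qquad\hat\gamma(\mu)=\mu\mathbf 1+\hat w(\mu).$$
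Fix $\mu$ and let $\Delta=\|w(\mu)-\hat w(\mu)\|$. Since $\varepsilon R$ is $\frac12$-Lipschitz in $w$, the errors at $\gamma(\mu)$ satisfy $\Delta/2\le\|u\|\le2\Delta$. The inequality $F(\gamma(\mu))\ge F(\hat\gamma(\mu))$ now gives
$$\Delta^2/4\le\sum_k\omega_ku_k^2\le\varepsilon(w_o^2-\hat w_o^2)\le\varepsilon\Delta(10\eta+\Delta).$$
Therefore
$$\Delta\le80\,\varepsilon\eta. \tag{8}$$
In particular, $\|w(\mu)\|\le\delta/4$ for small $\varepsilon$, so the maximizer lies in the relative interior of $B$. Hence $\nabla F(\gamma(\mu))$ is orthogonal to all vectors with coordinate sum zero. It has the form $\rho(\mu)\mathbf 1$.

*Step 5: The sign of $\rho$.* Consider the fixed vector $v=\mathbf 1+\hat w'(\mu)$. Its coordinates sum to $n$, so $n\rho(\mu)$ equals the directional derivative $\partial_vF(\gamma(\mu))$.

The errors vanish along $\hat\gamma$, and $v$ is tangent to this curve. Thus $\partial_vu_k=0$ at $\hat\gamma(\mu)$, and so $|\partial_vu_k|\lesssim\Delta$ at $\gamma(\mu)$. Consequently, at $\gamma(\mu)$,
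$$\Big|\partial_v\sum_k\omega_ku_k^2\Big|=\Big|\sum_k\big(u_k^2\,\partial_v\omega_k+2\omega_ku_k\,\partial_vu_k\big)\Big|\lesssim\Delta^2\lesssim\varepsilon^2\eta^2.$$
The last term of (7) has directional derivative $2\varepsilon w_o\,\eta f'(\mu)$, by (6). Moreover, $w_o\ge\eta-\Delta\ge\eta/2$ for small $\varepsilon$, by (8). If $|f'(\mu)|\ge1/2$, this derivative has magnitude at least $\varepsilon\eta^2/2$. For small $\varepsilon$ it dominates, so $\rho(\mu)$ has the sign of $f'(\mu)$. The factor $\eta^2$ cancels in this comparison, so an inverse-polynomial $\varepsilon$ suffices. ∎

### 4.3 From Potentials to Games

Next we realize any admissible potential by a game. We add an agent $0$ whose holdings support the market. She must liquidate once the others have sold enough, and then nobody can satisfy the leverage constraint. Profiles are written as $(y_0,y)$ with $y\in[0,1]^n$.

**Lemma 4.** *Fix rationals $\lambda\ge2$ and $\alpha\in(1-1/\lambda,1]$. There is a constant $\delta_0\in(0,1/8]$ such that, given an admissible $F$, one can construct in polynomial time a game with convex price impact, agents $0,\dots,n$, and the following properties.*

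1. *For $i\ge1$, we have $s_i(y_0,y)=\partial_iF(y)-\beta_i(1-y_0)$, with a constant $\beta_i\ge24$.*
2. *If $y\le\frac14\mathbf 1$, then $s_0(y_0,y)<0$ for every $y_0$.*
3. *If $y\ge(1-\delta_0)\mathbf 1$, then in the profile $(1,y)$ the strategy of agent $0$ is acceptable. So is the strategy of every agent $i\ge1$ with $\partial_iF(y)\ge0$.*

*If $F$ comes from Lemma 3, the game is simple.*

*Proof.* We choose rational constants $\sigma,W,\theta,\delta_0$ in this order, depending only on $\alpha$ and $\lambda$.

*Balance sheets.* For $i\ge1$, set $a_i^I=l_i=(\lambda-1)(W-\partial_iF(\mathbf 1))$. This number also equals $c_i$. Define $h_i$ by (1) with $W$ in place of $V_i^0$. We verify below that $V_i^0=W$. Then
$$h_i(t)=W\bar h(t)-\frac{(\lambda-1)\,\partial_iF(\mathbf 1)}{D(t)},\qquad\text{where }\bar h(t)=1-\frac{1-t}{D(t)}.$$
Since $\kappa>0$ and $\lambda\alpha>1$, we have
$$\bar h(0)=1-\frac1{\lambda\alpha}\in(0,1),\qquad\bar h'=\frac{\lambda-1}{D^2}>0,\qquad\bar h''=\frac{2\kappa(\lambda-1)}{D^3}>0.$$
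Choose $\sigma>0$ such that $\bar h,\bar h',\bar h''\ge2\sigma$ on $[0,1]$. Define
$$q_i(t)=h_i(t)-5P'(t)+\partial_iF(\mathbf 0),\qquad\beta_i=q_i(0).$$
By (A2), the function $q_i-W\bar h$ and its first two derivatives are bounded on $[0,1]$, independently of $W$ and $F$. For large $W$ we thus have $a_i^I>0$, $\beta_i\le W$, and
$$q_i,\ q_i',\ q_i''\ \ge\ \sigma W\ \ge\ 24\quad\text{on }[0,1].$$

*Assets.* Let $\theta\in(0,1/2)$ be small, with $\theta':=\theta/(1-\theta)<\sigma$. There are three kinds of assets.

| Asset | Holdings | Price at $t$ |
|---|---|---|
| shared, one per $\tau\in\mathcal T$ | $x_{i\tau}$ for agent $i$ | $P_\tau'(t)-P_\tau'(0)$ |
| link, one per $i\ge1$ | $\theta$ for agent $i$, and $1-\theta$ for agent $0$ | $\beta_it/(\theta(1-\theta))$ |
| private, one per $i\ge1$ | $1$ for agent $i$ | $q_i(t)-\beta_i(1+\theta't)$ |

All prices vanish at $0$ and are strictly increasing, convex, and rational of degree at most four.

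The shared assets contribute $\partial_iF(y)+5P'(y_i)-\partial_iF(\mathbf 0)$ to $V_i$. The link asset contributes $\beta_i(y_0+\theta'y_i)$. Adding the private asset gives
$$V_i(y_0,y)=\partial_iF(y)+h_i(y_i)-\beta_i(1-y_0).$$
In particular, $V_i^0=\partial_iF(\mathbf 1)+h_i(1)=W$. This justifies our definition of $h_i$ and proves Property 1.

*Agent $0$.* We have $V_0=W_0((1-\theta)y_0+\theta\bar y)$, where $W_0=\sum_i\beta_i/\theta$ and $\bar y=\sum_i\beta_iy_i/\sum_i\beta_i$. Set $a_0^I=l_0=(\lambda-1)(1-\theta/2)W_0$. Then
$$h_0(t)=W_0\Big(\bar h(t)-\frac{(\lambda-1)\theta}{2D(t)}\Big)\ge W_0\big(\bar h(t)-\theta/2\big),$$
with equality at $t=1$. If $\bar y\le1/4$, it follows that
$$\frac{s_0(t,y)}{W_0}\le\theta\Big(\frac34-t\Big)-(1-t)\Big(1-\frac1{D(t)}\Big).$$
Since $\lambda\ge2$, we have $D(t)\ge1+\kappa(1-t)$. So the right-hand side is negative for $t>3/4$. On $[0,3/4]$, the subtracted term is at least a positive constant, and the right-hand side is negative for small $\theta$. This proves Property 2.

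*Acceptability.* Let $y\ge(1-\delta_0)\mathbf 1$. Then $s_0(1,y)=W_0\theta(\bar y-1/2)>0$. By (3), and since $\alpha>1/2>\theta$,
$$g_0(1,y)\ge W_0\big(\alpha(1-\theta)-(1-\alpha)\theta\big)>0.$$
Now let $i\ge1$ and $\partial_iF(y)\ge0$, so that $s_i(1,y)\ge0$. The link and private assets alone show that the first bracket in (3) is at least $q_i(y_i)-q_i(0)\ge24y_i$. For small $\delta_0$, the second bracket is at most
$$W-h_i(y_i)=\partial_iF(\mathbf 1)+h_i(1)-h_i(y_i)\le12+\delta_0\max_{[0,1]}|h_i'|\le24.$$
Hence $g_i(1,y)\ge24y_i(2\alpha-1)\ge0$, which proves Property 3.

Finally, all numerical data are sums of polynomially many constants and coefficients of the $P_\tau$, multiplied by factors from a fixed finite set of rationals. With the bounds from Lemma 3, the game is therefore simple. ∎

### 4.4 Completing the Reduction

*Proof of Theorem 2.* Decreasing $\delta$ strengthens the statement, so assume $\delta\le\delta_0$. Apply Lemmas 2, 3 and 4 to a formula. By Property 1 and (A2),
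$$s_i(0,y)<0\quad\text{for all }i\ge1\text{ and all }y\in[0,1]^n. \tag{9}$$
Together with Property 2, this shows that $\mathbf 0$ is an equilibrium.

Suppose the formula is satisfiable. Then $\rho(\mu)>0$ for some $\mu\in I$, and $\gamma(\mu)\in[1-\delta,1]^n$. By Property 3, the profile $(1,\gamma(\mu))$ is sustainable. The maximal equilibrium dominates it, so we are in the first case.

Suppose the formula is unsatisfiable. Then $\rho<0$ on all of $J$. Let $(y_0,y)$ be any equilibrium. We slide down the curve until it first touches $y$: let $\mu$ be the largest point of $J$ such that $\gamma_i(\mu)\le y_i$ for some $i$. This point exists and is less than $2$, since all coordinates of $\gamma(-1)$ are negative and all coordinates of $\gamma(2)$ exceed $1$. By continuity, $y\le\gamma(\mu)$ and $y_i=\gamma_i(\mu)$. Using (5), we get
$$s_i(y_0,y)\le\partial_iF(y)\le\partial_iF(\gamma(\mu))=\rho(\mu)<0.$$
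Thus $\gamma_i(\mu)=y_i=0$. The coordinates of $\gamma(\mu)$ differ by at most $\delta/2$, so $y\le\frac14\mathbf 1$. Property 2 forces $y_0=0$, and then (9) forces $y=\mathbf 0$. ∎

The gap carries over to several other questions.

**Corollary 2.** *Fix rationals $\lambda\ge2$ and $\alpha\in(1-1/\lambda,1]$, and consider simple games.*

1. *It is NP-hard to approximate $y^*$ within any constant less than $1/2$ in the maximum norm. It is coNP-hard to decide whether the equilibrium is unique.*
2. *For $\alpha=1$, it is NP-hard to distinguish positive optimal social welfare from optimal welfare zero. It is coNP-hard to decide whether a given equilibrium is strong, that is, whether no coalition has a deviation that strictly benefits all its members.*

*Proof.* The first part follows from Theorem 2 with small $\delta$. For $\alpha=1$, our games have $e_i=V_i$ and $g_i\ge0$. Hence a profile has finite welfare exactly when it is sustainable, and $\mathbf 0$ has welfare zero.

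If the formula is satisfiable, all agents have positive utility at $y^*$, so $\mathbf 0$ is not strong. Otherwise, $\mathbf 0$ is the only sustainable profile. It is then optimal. It is also strong, since a profitable joint deviation from $\mathbf 0$ would produce another sustainable profile. ∎

## 5 Minimal Equilibria and Convergence Speed

In this section, we apply the construction to worst-case outcomes and to the duration of a fire sale.

### 5.1 The Minimal Equilibrium

A cautious regulator may ask whether a crash is *possible*, rather than whether it is unavoidable. Reversing the direction of the sweep shows that this is hard as well.

**Theorem 3.** *Fix $\alpha=1$ and rationals $\lambda\ge2$ and $\delta\in(0,1/2)$. For simple games, it is NP-hard to distinguish between the following cases.*

1. *In some equilibrium, all agents but one keep at most $\delta$ of their portfolios.*
2. *In every equilibrium, all agents keep at least $1-\delta$ of their portfolios.*

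*Proof.* Assume $\delta\le\delta_0$. Take $f$ from Lemma 2, and apply Lemmas 3 and 4 to $\mu\mapsto f(1-\mu)$. This is possible because $J$ is symmetric about $1/2$. Then change $l_0$ to $0$, so that agent $0$ always satisfies her constraint. Since $\alpha=1$, each agent's equity is strictly increasing in her own strategy. Thus agent $0$ always responds with $y_0=1$, in which case $s_i=\partial_iF$ for $i\ge1$.

If the formula is satisfiable, then $\rho(\mu)<0$ for some $\mu\in[\delta/4,3\delta/4]$, and $\gamma(\mu)\in[0,\delta]^n$. Let $z=(1,\gamma(\mu))$. By (A2), $s_i(t,z_{-i})<0$ for all $i\ge1$ and $t\ge z_i$. Hence $\Phi(z)\le z$, and Lemma 1 gives an equilibrium below $z$.

If the formula is unsatisfiable, then $\rho>0$ on $J$. Given an equilibrium $(1,y)$, let $\mu$ be the least point of $J$ such that $\gamma_i(\mu)\ge y_i$ for some $i$. As before, $y\ge\gamma(\mu)$ with equality in coordinate $i$. By (5), $s_i(1,y)\ge\rho(\mu)>0$. Hence $y_i=1$, since otherwise agent $i$ could profitably keep slightly more. It follows that $y\ge\gamma(\mu)\ge(1-\delta/2)\mathbf 1$. ∎

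### 5.2 Best-Response Dynamics

A natural way to estimate $y^*$ is to simulate best responses until the steps become small. The next theorem shows that this can give an entirely wrong prediction, even with an exponentially small tolerance.

**Theorem 4.** *Fix rationals $\lambda\ge2$, $\alpha\in(1-1/\lambda,1]$ and $\delta\in(0,1)$. For infinitely many $n$, there is a simple game with $n+1$ agents in which $\Phi^t(\mathbf 1)$ converges to $\mathbf 0$, but $\Phi^t(\mathbf 1)\ge(1-\delta)\mathbf 1$ during the first $2^{2^{\Omega(n)}}$ rounds.*

*Proof.* Assume $\delta\le\delta_0$. Compute $f=3-\mu$ by a circuit that squares the constant $1$ a total of $k$ times and multiplies the result by $3-\mu$. Apply Lemmas 3 and 4. Then $n=2k+O(1)$ and $\eta\le\varepsilon^{2^k}$. Since $f'=-1$, the proof of Theorem 2 shows that $\mathbf 0$ is the only equilibrium. By Lemma 1, the dynamics converge to it.

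We bound the iterates from below using the curve $\hat\gamma$. By (6), we may choose $\varepsilon\le1/(160n)$ so small that $\hat\gamma(I)\subseteq[1-\delta,1]^n$ and $\hat\gamma_i'\ge1/2$ on $I$ for all $i$. The errors vanish on this curve, so (7) gives $|\partial_iF(\hat\gamma(\mu))|\le10\varepsilon\eta$.

Let $\mu$ and $\mu-\eta$ lie in $I$. Start at $\hat\gamma(\mu-\eta)$ and raise all coordinates other than $i$ to their values in $\hat\gamma(\mu)$. Each of them rises by at least $\eta/2$. By (5),
$$\partial_iF\big(\hat\gamma_i(\mu-\eta),\hat\gamma_{-i}(\mu)\big)\ge-10\varepsilon\eta+\frac{\eta}{16n}\ge0.$$
Property 3 and Lemma 1 now give $\Phi(1,\hat\gamma(\mu))\ge(1,\hat\gamma(\mu-\eta))$. By monotonicity and induction,
$$\Phi^t(\mathbf 1)\ge\big(1,\hat\gamma(1-\delta/4-t\eta)\big)\ge(1-\delta)\mathbf 1$$
for all $t\le\delta/(2\eta)$. ∎

## 6 Discussion and Conclusions

We have studied how difficult it is to predict a fire sale with proportional sales and convex price impact. For $0<\alpha\le1-1/\lambda$, the curvature of the leverage constraint agrees with that of the prices, and linearly many convex programs suffice. Above the threshold, the two curvatures can cancel. For $\lambda\ge2$, this leaves room to embed an arbitrary arithmetic circuit in the market. A regulator who knows every balance sheet and every price function then still faces an NP-hard prediction problem.

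Several questions remain. The cancellation in our construction is exact and uses private assets whose prices are not polynomials. Our hardness results therefore do not cover linear or polynomial price impact, and they do not cover $1<\lambda<2$. The decisive slacks are also extremely small. We do not know whether the problem stays hard if the leverage cap may be relaxed by an exponentially small amount. Below the threshold, the bit complexity of locating the maximal equilibrium is open.
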